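# Debiased Learning of a Conductivity without Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the conductivity $f$ in Darcy's equation from noisy point values of the solution is a standard problem in PDE-constrained learning. Its minimax theory has been developed for flows driven by an interior source. We study flows driven from the boundary, $\operatorname{div}(f\nabla u)=0$, where the usual stability condition fails at every stagnation point. We prove three results for conductivities of Sobolev smoothness $\alpha$. (1) In the plane, the minimax $L^2$ rate is $n^{-\alpha/(2\alpha+\max\{5,\,2k+2\})}$, where $k$ is the largest vanishing order of $\nabla u$ and $\alpha\ge k+6$. In dimension $d\ge3$ with $k\le1$, it is $n^{-\alpha/(2\alpha+d+3)}$. No logarithmic factors are lost. (2) A single one-step debiased estimator attains these rates without being given $k$ or the sampling density. (3) For $d\ge3$, the minimax exponent tends to zero as the Sobolev ball grows, for every finite set of boundary experiments.

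## 1 Introduction

Darcy's equation describes groundwater flow, heat conduction and electric conduction. In each case a basic experiment fixes the potential $u$ on the boundary and measures it at scattered interior points. ***Our aim is to find the optimal rate at which such data determine the conductivity.***

Optimal rates for Darcy's problem were raised as an open question by Nickl, van de Geer and Wang (2020) and Giordano and Nickl (2020, §2.3.2). Their bounds require a strictly positive source. Nickl and Paternain (2021) work under the weaker condition $\inf(\Delta u+\mu|\nabla u|^2)>0$. Without a source, this condition fails as soon as $\nabla u$ has a zero, because $\Delta u$ vanishes there too.

**Examples:** On the unit disc, prescribe $u=\cos(M\theta)$ on the boundary and take $f=1$. ① For $M=1$ the flow is uniform. ② For $M=2$ it has an ordinary saddle. ③ For $M\ge3$ the saddle is degenerate. We show that ① and ② have the same rate, and that each further oscillation lowers the exponent.

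*Why the usual argument falls short:* Rates are normally obtained by fitting $u$ and then applying a stability estimate. At a degenerate saddle this loses a power of $n$, even with the best possible stability estimate.

We use the debiasing idea of Hess, Frauen, Kilbertus and Feuerriegel (2026). They correct a plug-in estimate with Riesz-weighted pointwise residuals, and they learn the weights from a variational objective that needs no density estimate. We apply this correction to all local averages of $f$ at once. The main work is to prove that good weights exist, although streamlines can linger near stagnation points for arbitrarily long.

**Contributions.**

① We determine the minimax rate for stagnation points of every order in the plane, and of order one in every dimension.

② We attain it with a debiased estimator. The proof also gives the optimal stability exponent at degenerate planar saddles.

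③ For $d\ge3$ and any finite set of experiments, we construct a smooth conductivity for which all solutions stagnate at one common point, to any prescribed order.

## 2 Related Work

• **Statistical rates for Darcy's problem:** For positive sources, Nickl et al. (2020) obtain the rate $n^{-(\alpha-1)/(2\alpha+2+d)}$. Reiß and Wang, as described by Liu, Chang and Hu (2026), identify the minimax $L^2$ rate up to logarithms near the constant conductivity on a ball, for a source-driven flow. Nickl and Paternain (2021) and Liu et al. (2026) study linear functionals of $f$. ⇒ *To our knowledge, no minimax rate was known for source-free flows with stagnation points.*

• **Stability and critical points:** Recovery along streamlines goes back to Richter (1981). For the source-free planar problem, Alessandrini (1986) proved Hölder stability with an exponent depending on the oscillation of the boundary data. Alessandrini et al. (2017) treat higher dimensions; see Cen et al. (2025) for a survey. Alberti, Bal and Di Cristo (2017) use high-contrast media to show that, in three dimensions, no choice of boundary data excludes critical points. Our third result builds on that idea and on the conducting fibres of Camar-Eddine and Seppecher (2002). ⇒ *We obtain sharp exponents, and common critical points of arbitrary order.*

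• **Debiasing:** Our weight objective is a function-valued version of Riesz regression (Chernozhukov et al., 2021) and of minimax linear estimation (Donoho, 1994; Hirshberg and Wager, 2021). In Hess et al. (2026), the target is a smooth functional of the field and has a square-integrable representer. ⇒ *Our target is ill-posed, so approximate representers have to be constructed.*

## 3 Problem Formulation

• **PDE setup:** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, smooth domain, and let $\varphi\in C^\infty(\partial\Omega)$ be nonconstant. Let $u_f$ solve
$$L_fu_f:=\operatorname{div}(f\nabla u_f)=0\ \text{ in }\Omega,\qquad u_f=\varphi\ \text{ on }\partial\Omega .$$
The conductivity is unknown on a Lipschitz domain $D\Subset\Omega$. Write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\alpha$ for the $H^\alpha$ norm, where $\alpha>d/2+1$ is an integer. Put $\mathcal H=H_0^\alpha(D)$ and, for $R>1$,
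$$\mathcal F_R=\{f\in1+\mathcal H:\ \|f-1\|_\alpha\le R,\ f\ge1/R\}.$$

• **Measurements:** We observe $Y_i=u_{f_0}(X_i)+\varepsilon_i$ for $i\le2n$. The $X_i$ are i.i.d. with an unknown density $p$ that is bounded above and away from zero on $\Omega$. The $\varepsilon_i$ are independent standard Gaussians, independent of the design.

• **Stagnation points:** A point has *order* $j$ for $u$ if all derivatives of $u$ of orders $1,\dots,j$ vanish there and some derivative of order $j+1$ does not.

**Assumption 3.1 (Order $k$).** *The class $\mathcal F\subset\mathcal F_R$ is closed in $L^2$, we have $\alpha\ge2d+k+2$, and every point of $\bar D$ has order at most $k$ for every $u_f$ with $f\in\mathcal F$.*

We say that the order is *attained* if $\mathcal F$ contains a ball of $1+\mathcal H$ around some $f_*$, and $u_{f_*}$ has a point of order $k$ in $\bar D$.

• **Objective:** We seek the minimax risk
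$$\mathcal M_n(\mathcal F)=\inf_{\tilde f}\sup_{f_0\in\mathcal F}\mathbb E\|\tilde f-f_0\|.$$
Throughout, $\nu=\max\{d+3,\,2k+2\}$. Implied constants may depend on $\Omega,D,\varphi,\alpha,k,\mathcal F$ and the bounds on $p$.

## 4 Debiased recovery of the conductivity

We ① identify the limit of the plug-in argument (§4.1), ② define the estimator (§4.2), ③ state the rates (§4.3), and ④ describe the weights behind the proof (§4.4).

### 4.1 Why plug-in recovery falls short

**Proposition 4.1 (Optimal stability).** *Let $d=2$ and $k\ge2$, and let Assumption 3.1 hold. For all $f,f'\in\mathcal F$,*
$$\|f-f'\|\lesssim\|u_f-u_{f'}\|^{\alpha/(\alpha+k+1)}.$$
*If the order is attained, no larger exponent is valid.*

*Proof.* See Supplements A.5 and A.6. ∎

In the plane, least squares predicts $u$ at rate $n^{-(\alpha+1)/(2\alpha+4)}$. Combined with Proposition 4.1, this gives the exponent $\frac{\alpha+1}{\alpha+2}\cdot\frac{\alpha}{2\alpha+2k+2}$. Debiasing removes the first factor.

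### 4.2 The one-step estimator

For $h\in\mathcal H$, let $A_fh\in H^1_0(\Omega)$ solve
$$L_f(A_fh)=-\operatorname{div}(h\nabla u_f).$$
Thus $A_f$ is the derivative of the solution map.

**Definition 4.2 (Debiased estimator).** Put $\delta_n=n^{-(\alpha+1)/(2\alpha+2+d)}$. Fix a smallest subset of $\mathcal F$ whose solutions form a $\delta_n$-net of $\{u_f:f\in\mathcal F\}$ in supremum norm. Let $\hat f$ be the least-squares fit over this subset to observations $n+1,\dots,2n$. Let $\hat\beta\in L^2(\Omega)^n$ minimize the strongly convex objective
$$\mathcal L(\beta)=\sup_{h\in\mathcal H,\ \|h\|_\alpha\le1}\Big\|h-\sum_{i=1}^n\beta_i\,(A_{\hat f}h)(X_i)\Big\|^2+\sum_{i=1}^n\|\beta_i\|^2 .$$
The estimator is
$$\tilde f=\hat f+\sum_{i=1}^n\hat\beta_i\,\big(Y_i-u_{\hat f}(X_i)\big).$$

### 4.3 Theoretical properties

**Theorem 4.3 (Minimax rate).** *Let Assumption 3.1 hold, and suppose that $d=2$ or $k\le1$. Then*
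$$\sup_{f_0\in\mathcal F}\mathbb E\|\tilde f-f_0\|\lesssim n^{-\alpha/(2\alpha+\nu)}.$$
*If the order is attained, then $\mathcal M_n(\mathcal F)\gtrsim n^{-\alpha/(2\alpha+\nu)}$. The lower bound holds for all $d$ and $k$.*

*Proof.* See Supplements A.5 and A.6. ∎

The order condition is open in $f$, so the theorem also gives the local minimax rate on small balls around a given conductivity. In the plane it covers entire Sobolev balls.

**Corollary 4.4 (Oscillating boundary data).** *Let $\Omega\subset\mathbb R^2$ be simply connected, let $\varphi$ have $M$ local maximum points, and let $\alpha\ge M+5$. For every $R>1$,*
$$\mathcal M_n(\mathcal F_R)\lesssim n^{-\alpha/(2\alpha+\max\{5,\,2M\})}.$$
*This rate is exact whenever $M\le2$. It is exact for every $M$ if $\Omega$ is the unit disc, $0\in D$ and $\varphi=\cos(M\theta)$.*

*Proof.* By Alessandrini (1987), the orders of the interior critical points of $u_f$ sum to at most $M-1$. Apply Theorem 4.3 with $k=M-1$. For $M\le2$, use Step 1 of Supplement A.6. On the disc, $f_*=1$ has solution $\operatorname{Re}(x_1+ix_2)^M$, which attains the order. ∎

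These planar exponents do not depend on $R$. That is impossible in higher dimensions.

**Theorem 4.5 (No uniform exponent for $d\ge3$).** *Let $d\ge3$, $k\ge1$ and $\varphi_1,\dots,\varphi_J\in C^\infty(\partial\Omega)$. There are a positive $f_*\in1+C_c^\infty(D)$ and a point $z\in D$ such that all $J$ solutions satisfy $|\nabla u(x)|\lesssim|x-z|^k$. Consequently, for every integer $\alpha>d/2+1$ and all sufficiently large $R$,*
$$\mathcal M_n(\mathcal F_R)\gtrsim n^{-\alpha/(2\alpha+2k+2)},$$
*even if each of the $J$ solutions is sampled $2n$ times.*

*Proof.* See Supplement A.7. ∎

### 4.4 Riesz weights along streamlines

The upper bounds follow from one estimate.

**Proposition 4.6 (Approximate representers).** *Let Assumption 3.1 hold, with $d=2$ or $k\le1$. For every $f\in\mathcal F$ and every $r\le r_0(\mathcal F)$, there is a Hilbert–Schmidt operator $W$ on $L^2(\Omega)$ with*
$$\|W\|_{\rm HS}^2\lesssim r^{-\nu},\qquad \|h\|\lesssim\|WA_fh\|+r^\alpha\|h\|_\alpha\quad\text{for all }h\in\mathcal H .$$

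*Proof.* See Supplements A.2–A.4. ∎

The row of $W$ at $x$ integrates a smoothed form of the linearized equation along the streamline through $x$. Each streamline receives its own bandwidth, according to how nearly it stagnates. The estimator never computes $W$, which serves only to bound the minimum of $\mathcal L$.

• **Limitations:** For $d\ge3$ and $k\ge2$ we prove only lower bounds. The condition on $\alpha$ is not optimized, and $f$ is known near $\partial\Omega$. The pilot uses exhaustive search, so we make no claim about running time.

• **Conclusion:** In the plane, the order of the stagnation points determines the minimax rate, and one debiasing step attains it. In higher dimensions, finitely many boundary experiments cannot control this order uniformly over conductivities.

## References

- Alberti, Bal, Di Cristo (2017). Critical points for elliptic equations with prescribed boundary conditions. *Arch. Ration. Mech. Anal.*
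- Alessandrini (1986). An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.*
- Alessandrini (1987). Critical points of solutions of elliptic equations in two variables. *Ann. Sc. Norm. Super. Pisa.*
- Alessandrini, Di Cristo, Francini, Vessella (2017). Stability for quantitative photoacoustic tomography with well-chosen illuminations. *Ann. Mat. Pura Appl.*
- Brenner, Scott (2008). *The Mathematical Theory of Finite Element Methods.*
- Camar-Eddine, Seppecher (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*
- Cen, Jin, Quan, Zhou (2025). Numerical analysis of unsupervised learning approaches for parameter identification in PDEs. arXiv:2508.15381.
- Chernozhukov, Newey, Quintas-Martinez, Syrgkanis (2021). Automatic debiased machine learning via Riesz regression. Preprint.
- DiPerna, Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*
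- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Giordano, Nickl (2020). Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. arXiv:1910.07343.
- Hess, Frauen, Kilbertus, Feuerriegel (2026). Debiased neural operators. arXiv:2604.19296.
- Hirshberg, Wager (2021). Augmented minimax linear estimation. *Ann. Statist.*
- Liu, Chang, Hu (2026). Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.
- Nickl, Paternain (2021). On some information-theoretic aspects of non-linear statistical inverse problems. arXiv:2107.09488.
- Nickl, van de Geer, Wang (2020). Convergence rates for penalised least squares estimators in PDE-constrained regression problems. arXiv:1809.08818.
- Tsybakov (2009). *Introduction to Nonparametric Estimation.*
- Vekua (1962). *Generalized Analytic Functions.*

## A Proofs

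### A.1 Elliptic estimates

We use three standard facts, each uniform over $\mathcal F_R$:

- $\|u_f\|_{\alpha+1}\lesssim1$.
- $A_fh$ is continuous, and $\|A_fh\|_\infty\lesssim\|h\|_\alpha$.
- $L_f:H^2\cap H_0^1\to L^2$ is an isomorphism.

Let $\zeta$ range over the unit ball of $H^2\cap H^1_0$. The third fact gives $\|w\|\asymp\sup_\zeta|\int f\nabla w\cdot\nabla\zeta|$ for $w\in H^1_0$.

For $f,f+h\in\mathcal F_R$, put $v=u_{f+h}-u_f$. Then
$$L_{f+h}v=-\operatorname{div}(h\nabla u_f),\qquad L_f(v-A_fh)=-\operatorname{div}(h\nabla v).$$
Hence
$$\|v\|\asymp\sup_\zeta\Big|\int h\nabla u_f\cdot\nabla\zeta\Big|\asymp\|A_fh\|,\tag{1}$$
$$\|v-A_fh\|\lesssim\sup_\zeta\Big|\int v\operatorname{div}(h\nabla\zeta)\Big|\lesssim\|h\|_{C^1}\|v\|.\tag{2}$$

Under Assumption 3.1, the solutions form a compact subset of $C^{k+2}(\bar\Omega)$. So there is an open set $U$ with $D\Subset U\Subset\Omega$ such that
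$$\sum_{j=1}^{k+1}|\nabla^ju_f|\ge c\quad\text{on }\bar U,\ \text{for all }f\in\mathcal F.\tag{3}$$

### A.2 Integration along streamlines

Fix $f\in\mathcal F$ and drop it from subscripts. Put $\sigma=f\nabla u$ and $\eta=h/f$. Then $\operatorname{div}\sigma=0$, $\|\sigma\|_\alpha\lesssim1$, $\|\eta\|\asymp\|h\|$, $\|\eta\|_\alpha\lesssim\|h\|_\alpha$, and
$$\sigma\cdot\nabla\eta=-L(Ah).$$

**Step 1: Smoothing.** Choose $K\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of degrees $1,\dots,2\alpha$. For $y\in\bar U$ and small $s$, put $K_{y,s}=s^{-d}K((\cdot-y)/s)$ and $P_s\eta(y)=\langle K_{y,s},\eta\rangle$. Then $P_s\eta=0$ on $\partial U$, and $|LK_{y,s}|\lesssim s^{-d-2}\mathbf 1_{B(y,s)}$. Moreover,
$$\sigma(y)\cdot\nabla P_s\eta(y)=-\langle LK_{y,s},Ah\rangle-c_s(y),$$
where $c_s$ is the commutator familiar from DiPerna and Lions (1989):
$$c_s(y)=\int K(z)\,[\sigma(y+sz)-\sigma(y)]\cdot\nabla\eta(y+sz)\,dz .$$

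Let $B=B(y,s)$, and let $|\cdot|_{\alpha,B}$ be the $H^\alpha(B)$ seminorm. We claim that
$$|P_s\eta-\eta|(y)+s|\partial_sP_s\eta(y)|\lesssim s^{\alpha-d/2}|\eta|_{\alpha,B},\tag{4}$$
$$|c_s(y)|\lesssim s^{\alpha-d/2}\big(\|\nabla\sigma\|_{\infty,B}|\eta|_{\alpha,B}+\|\nabla\eta\|_\infty|\sigma|_{\alpha,B}\big).\tag{5}$$
The averaged Taylor polynomial $q_w$ of degree $\alpha-1$ on $B$ satisfies (Brenner and Scott, 2008, Ch. 4)
$$\|w-q_w\|_{\infty,B}+s\|\nabla(w-q_w)\|_{\infty,B}\lesssim s^{\alpha-d/2}|w|_{\alpha,B},\qquad\|\nabla q_w\|_{\infty,B}\lesssim\|\nabla w\|_{\infty,B}.$$
Since $P_s$ reproduces $q_\eta$, (4) follows.

The commutator is bilinear, with $|c_s[\sigma,\eta](y)|\lesssim s\|\nabla\sigma\|_{\infty,B}\|\nabla\eta\|_{\infty,B}$. The moment conditions give $c_s[q_\sigma,q_\eta]=0$. Therefore $c_s=c_s[\sigma-q_\sigma,\eta]+c_s[q_\sigma,\eta-q_\eta]$, which proves (5).

Squaring and integrating in $y$ yields
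$$\|P_s\eta-\eta\|_{L^2(U)}+\|c_s\|_{L^2(U)}\lesssim s^\alpha\|\eta\|_\alpha.\tag{6}$$

**Step 2: Streamlines.** The *streamline* of $x\in U$ is the maximal solution of $\dot y_t=\sigma(y_t)$, $y_0=x$, inside $U$. Let $\tau(x)$ be its total duration and $-\tau_-(x)$ its entry time. The flow preserves volume, and $\frac d{dt}u(y_t)\asymp|\sigma(y_t)|^2$.

By Poincaré recurrence, almost every point that stays in $U$ forever, in either time direction, is recurrent. Since $u$ increases along the flow, recurrent points are zeros of $\sigma$. These form a null set by (3). Thus $\tau<\infty$ almost everywhere.

Volume preservation also gives, for measurable $E$,
$$\int_{\{\tau\le T\}}(\text{time spent in $E$ by the streamline of }x)\,dx\le2T|E|.\tag{7}$$

**Step 3: The weights.** Let $\tau(x)<\infty$. Choose a small positive Lipschitz bandwidth $s(t)$ and a set $I\subset(-\tau_-,0)$, with complement $I^c$ in this interval. Define
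$$b_x=-\int_ILK_{y_t,s(t)}\,dt,\qquad (Ww)(x)=\langle b_x,w\rangle .$$
Set $b_x=0$ wherever it is not specified. Then $\|W\|^2_{\rm HS}=\int\|b_x\|^2dx$. Integrating $\frac d{dt}P_{s(t)}\eta(y_t)$ from the entry time gives
$$\begin{aligned}(\eta-WAh)(x)={}&(\eta-P_{s(0)}\eta)(x)-\int_Ic_{s(t)}(y_t)\,dt\\&+\int_{-\tau_-}^0\dot s\,\partial_sP_s\eta(y_t)\,dt+\int_{I^c}(\sigma\cdot\nabla P_s\eta)(y_t)\,dt.\end{aligned}\tag{8}$$

### A.3 Proposition 4.6 for $k\le1$

**Step 1: Local escape.** We show that there is $\delta>0$ such that every ball $B=B(z,2\delta)$ with $z\in\bar U$ satisfies
$$|\{x:\text{the forward orbit of $x$ stays in $B$ for time }t\}|\lesssim e^{-ct},\qquad|B\cap\{|\sigma|\le\mu\}|\lesssim\mu^2.\tag{9}$$
Fix a small $\epsilon_1$, and then a much smaller $\delta$. If $|\nabla u(z)|\ge\epsilon_1$, the speed is bounded below on $B$, and both claims are immediate.

Otherwise, the symmetric matrix $S=f(z)\nabla^2u(z)$ has norm at least $c$ by (3). Its trace is $-\nabla f\cdot\nabla u(z)=O(\epsilon_1)$. So its extreme eigenvalues satisfy $\lambda_1\ge c_1$ and $\lambda_d\le-c_1$, with $c_1$ independent of $\epsilon_1$. We may arrange that $\|\nabla\sigma-S\|\le\epsilon<c_1/(4d)$ on $B$.

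On each plane parallel to the two extreme eigenvectors, $\sigma$ is then bi-Lipschitz within $B$. Fubini's theorem gives the second claim.

For the first, let $w$ be the difference of two orbits in $B$. It satisfies $\dot w=(S+E_t)w$ with $\|E_t\|\le\epsilon$. For $\omega=w/|w|$ and $\vartheta=\omega\cdot S\omega$,
$$\dot\vartheta\ge2|(S-\vartheta)\omega|\,\big(|(S-\vartheta)\omega|-\epsilon\big).$$
Some $\vartheta_0\in[\lambda_1/2,\lambda_1)$ has distance at least $\lambda_1/(4d)$ from the spectrum of $S$, and $\vartheta$ cannot cross it downwards. If $w(0)$ is a top eigenvector, it follows that $|w(t)|\ge e^{\lambda_1t/4}|w(0)|$. Each line in that direction therefore meets the first set in (9) in length $O(e^{-ct})$. Fubini's theorem proves the claim.

**Step 2: Long streamlines are rare.** Let $E_j=\{2^j\le1+\tau<2^{j+1}\}$ for $j\ge0$. Along any streamline, $\int|\sigma|^2dt\lesssim1$. So a streamline in $E_j$ has length $O(2^{j/2})$.

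For $j\ge1$, divide its duration into $O(2^{j/2})$ equal parts, enough that one part has length at most $\delta$. That part lasts at least $c2^{j/2}$ and lies in one of finitely many fixed balls from Step 1. During its first half, the streamline lies in a fixed set of measure $O(\exp(-c2^{j/2}))$, by (9). Now (7) gives
$$|E_j|\lesssim2^j\exp(-c2^{j/2}).$$

Let $m(x)$ be the infimum of $|\sigma|$ on the streamline of $x$, and suppose $m(x)<\mu$. By Grönwall's inequality, either $|\sigma(x)|\le C\mu$, or the streamline spends unit time in $\{|\sigma|\le C\mu\}$. By (7) and (9), $|E_j\cap\{m<\mu\}|\lesssim2^j\mu^2$. Hence $\int_{E_j}m^{-3/2}\lesssim2^j$, and Hölder's inequality gives
$$\int_{E_j}m^{-1}\,dx\lesssim2^j\exp(-c2^{j/2}).\tag{10}$$

**Step 3: Bias and variance.** On $E_j$, use the constant bandwidth $s=2^{-j}r$ and $I=(-\tau_-,0)$. By (8), (6), Minkowski's inequality and volume preservation,
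$$\|\eta-WAh\|\lesssim\sum_j2^j(2^{-j}r)^\alpha\|\eta\|_\alpha\lesssim r^\alpha\|\eta\|_\alpha .$$

Consider a ball of radius $s$ that meets the streamline at $y$. If $m\ge Cs$, then $|\sigma|\asymp|\sigma(y)|$ on the ball, and $u$ oscillates there by $O(s|\sigma(y)|)$. So the time spent in the ball is $O(s/m)$. If $m<Cs$, this time is at most $\tau\lesssim2^js/m$. Thus
$$\|b_x\|^2\le\|b_x\|_{L^1}\|b_x\|_\infty\lesssim(2^js^{-2})\,(s^{-d-2}\,2^js/m)=r^{-d-3}\,2^{j(d+5)}/m .$$
Summing with (10) gives $\|W\|_{\rm HS}^2\lesssim r^{-d-3}$. ∎

### A.4 Proposition 4.6 for $d=2$ and $k\ge2$

**Step 1: Factorization.** By (3) and Taylor's theorem,
$$\sup_{B(y,t)}|\sigma|\gtrsim t^k\quad\text{for }y\in\bar U\text{ and small }t.\tag{11}$$
The function $w=\partial_1u-i\partial_2u$ satisfies $|\bar\partial w|\lesssim|w|$. The similarity principle (Vekua, 1962) gives $w=e^\gamma G$, with $G$ holomorphic on $\Omega$ and $\|\gamma\|_\infty\lesssim1$.

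Fix an open set $U'$ with $U\Subset U'\Subset\Omega$. As $f$ varies, the functions $G$ are uniformly bounded, and by (11) none of their limits is identically zero. By the theorems of Montel and Hurwitz, the multiset $Z$ of zeros of $G$ in $U'$ has bounded size.

The quotients $G/\prod_{z\in Z}(\cdot-z)$ are uniformly bounded by the maximum principle. They have no zeros in $U'$ and no identically zero limit. The same two theorems bound them below on compact subsets of $U'$. On such subsets,
$$|\sigma(y)|\asymp\prod_{z\in Z}|y-z| .$$

Put $\rho(y)=\min\{\rho_0,\operatorname{dist}(y,Z)\}$ for a small constant $\rho_0$. For $y\in\bar U\setminus Z$:

1. $|\sigma|\lesssim|\sigma(y)|$ on $B(y,4\rho(y))$, and $|\sigma|\asymp|\sigma(y)|$ on $B(y,\frac34\rho(y))$.
2. $|\sigma(y)|\gtrsim\rho(y)^k$, and $|\nabla\sigma|\lesssim|\sigma(y)|/\rho(y)$ on $B(y,\rho(y))$.
3. Every streamline has length $O(\lambda)$ in $\{\lambda/2<\rho\le\lambda\}$. It has length $O(s)$ in $B(y,s)$ if $s\le\frac34\rho(y)$.

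Fact 1 follows from the product formula. Fact 2 follows from Fact 1, (11) and the interior Schauder estimate for $u-u(y)$.

For Fact 3, split the shell according to the nearest zero $z$. On each piece, $|\sigma|$ is comparable to a single number $\mu$, and $|\sigma|\lesssim\mu$ on $B(z,\lambda)$. So $u$ oscillates by $O(\lambda\mu)$ on the piece, while it grows along the streamline at rate $\asymp\mu$ per unit length. The same argument applies to $B(y,s)$ and to $\{\rho=\rho_0\}$.

**Step 2: Sorting streamlines by flux.** Let $q(x)$ be the infimum of $\rho|\sigma|$ on the streamline of $x$. It is positive when $\tau(x)<\infty$. Put $a=\kappa r$, with a small constant $\kappa$ chosen below. For $j\in\mathbb Z$, put $\ell_j=2^ja$ and
$$E_j=\{x\in U:\ \tau(x)<\infty,\ \ \ell_j^{k+1}\le q(x)<\ell_{j+1}^{k+1}\}.$$
Along a streamline in $E_j$,
$$|\sigma|\gtrsim\max\{\ell_j^{k+1}/\rho,\ \rho^k\}.\tag{12}$$
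We claim that
$$\tau\lesssim\ell_j^{1-k}\ \text{ on }E_j,\qquad|E_j|\lesssim\ell_j^2.\tag{13}$$
By Fact 3, $\tau\lesssim\sum_\lambda\min\{\lambda^2\ell_j^{-k-1},\lambda^{1-k}\}$, with the sum over dyadic $\lambda$. This gives the first bound.

For the second, we may assume that $\ell_j$ is small. Every $y\in\bar U$ with $\rho(y)|\sigma(y)|\le\ell_{j+1}^{k+1}$ is then within $O(\ell_j)$ of a nearest zero $z$. For each $z$, draw the disc centered at $z$ through the farthest such $y$. By Fact 1, the integral of $|\sigma|$ over its boundary circle is $O(\ell_j^{k+1})$.

Every streamline in $E_j$ either lies in one of these discs or meets one of the circles. The discs have total area $O(\ell_j^2)$. Since the flow preserves area, the region swept from a circle in time $T$ has area at most $T\oint|\sigma|$. Taking $T\asymp\ell_j^{1-k}$ in both time directions proves (13).

**Step 3: Choice of weights.** Set $b_x=0$ on $E_j$ for $j<0$. For $j\ge0$, put
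$$s_j=2^{-j/6}a,\qquad r_j=2^{-3j/2}a,$$
$$s(t)=\min\{s_j,\ \rho(y_t)/4\},\qquad I=\{t:\rho(y_t)\ge r_j\}.$$

**Step 4: Bias.** Fix $x\in E_j$ with $j\ge0$, and write $dl=|\sigma|\,dt$ for arc length. We bound the terms of (8).

By (4), the first term is $O(s_j^{\alpha-1}\|\eta\|_\alpha)$. So is the third, because Fact 3 gives $\int|\dot s|\,dt\lesssim s_j$. The fourth is $O(r_j\|\nabla\eta\|_\infty)$, again by Fact 3.

By (5) and Fact 2, the second term is at most a constant times
$$\int_I\frac{s^{\alpha-1}}\rho\,|\eta|_{\alpha,B(y_t,s)}\,dl+s_j^{\alpha-1}\,\tau\,\|\nabla\eta\|_\infty .$$
On $\{\rho\le4s_j\}$, the integral is $O(s_j^{\alpha-1}\|\eta\|_\alpha)$ by Fact 3. On $\{\rho>4s_j\}$, Fact 3 and Fubini's theorem give
$$\int\rho^{-2}\,dl\lesssim s_j^{-1},\qquad\int|\eta|^2_{\alpha,B(y_t,s_j)}\,dl\lesssim s_j\|\eta\|_\alpha^2,$$
so Cauchy–Schwarz gives the same bound there.

Since $\alpha\ge k+6\ge8$ and $\tau\lesssim a^{1-k}$, we obtain
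$$|(\eta-WAh)(x)|\lesssim2^{-7j/6}\big(a^{\alpha-1}\|\eta\|_\alpha+a\|\nabla\eta\|_\infty\big).$$
Multiply by $|E_j|^{1/2}\lesssim2^ja$ and sum over $j\ge0$. The sets with $j<0$ have total area $O(a^2)$. Therefore
$$\|\eta-WAh\|\lesssim a^\alpha\|\eta\|_\alpha+a^2\|\nabla\eta\|_\infty+a\|\eta\|_\infty\lesssim\kappa\big(\|\eta\|+r^\alpha\|\eta\|_\alpha\big).$$
The last step uses the rescaled Sobolev inequality $r\|\eta\|_\infty+r^2\|\nabla\eta\|_\infty\lesssim\|\eta\|+r^\alpha\|\eta\|_\alpha$. Fix $\kappa$ small enough to absorb $\|\eta\|$. This proves the inequality for $\|h\|$.

**Step 5: Variance.** The bandwidth is a $\frac14$-Lipschitz function of position. If the kernels at times $t$ and $t'$ overlap, their bandwidths are therefore comparable, and $|y_t-y_{t'}|<3s(t)\le\frac34\rho(y_t)$. By Facts 1 and 3, such $t'$ form a set of measure $O(s(t)/|\sigma(y_t)|)$. Each overlapping pair satisfies $|\langle LK_{y_t,s(t)},LK_{y_{t'},s(t')}\rangle|\lesssim s(t)^{-6}$.

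Using (12) and Fact 3, with dyadic $\lambda$,
$$\begin{aligned}\|b_x\|^2\lesssim\int_I\frac{dl}{s^5|\sigma|^2}&\lesssim\sum_{\lambda\ge r_j}\lambda\,(s_j^{-5}+\lambda^{-5})\min\{\lambda^2\ell_j^{-2k-2},\lambda^{-2k}\}\\&\lesssim\ell_j^{-2k-2}\big(\ell_j^3s_j^{-5}+r_j^{-2}\big).\end{aligned}$$
By (13),
$$\|W\|_{\rm HS}^2\lesssim a^{-2k-2}\sum_{j\ge0}2^{-(2k+2)j}\big(2^{35j/6}+2^{5j}\big)\lesssim r^{-2k-2},$$
because $2k+2\ge6$. ∎

### A.5 Upper bounds

**Step 1: Stability.** Combine Proposition 4.6 with (1), bound the operator norm of $W$ by its Hilbert–Schmidt norm, and optimize over $r$. For $f,f'\in\mathcal F$ this gives
$$\|f-f'\|\lesssim\|u_f-u_{f'}\|^{2\alpha/(2\alpha+\nu)}.\tag{14}$$
In particular, the inequality in Proposition 4.1 holds.

**Step 2: The pilot.** By the Birman–Solomyak entropy bound for $H^{\alpha+1}$ balls, the net has log-cardinality $O(\delta_n^{-d/(\alpha+1)})=O(n\delta_n^2)$.

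For a net element with error $\Delta=u_f-u_{f_0}$, the excess loss on one observation is $\Delta(X)^2-2\varepsilon\Delta(X)$. Its mean is $\int\Delta^2p$. It satisfies Bernstein's moment condition with variance $O(\int\Delta^2p)$ and bounded scale. Hence, with probability at least $1-2e^{-t}$, all empirical excess losses are within $\frac12\int\Delta^2p+C(\delta_n^2+t/n)$ of their means. On that event, $v=u_{f_0}-u_{\hat f}$ satisfies $\|v\|^2\lesssim\delta_n^2+t/n$. It follows that $\mathbb E\|v\|^b\lesssim\delta_n^b$ for each fixed $b>0$.

**Step 3: Second-order remainder.** Put $A=A_{\hat f}$, $h_0=f_0-\hat f$ and $e=v-Ah_0$. Interpolation gives $\|h_0\|_{C^1}\lesssim\|h_0\|^{1-(d+2)/(2\alpha)}$. By (2) and (14),
$$\|e\|\lesssim\|v\|^{1+\theta},\qquad\theta=\frac{2\alpha-d-2}{2\alpha+\nu}\ge\frac{2d}{4\alpha}\ge\frac d{2\alpha+2}.$$
Therefore $n\,\mathbb E\|e\|^2\lesssim1$.

**Step 4: The Riesz objective.** Condition on $\hat f$. Take $W$ from Proposition 4.6 with $r=n^{-1/(2\alpha+\nu)}$, and write $Wg=\int w_y\,g(y)\,dy$ with $w_y\in L^2$. Define
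$$W_nh=\frac1n\sum_{i=1}^n\frac{w_{X_i}}{p(X_i)}(Ah)(X_i),\qquad\Lambda=\|W_n-WA\|_{\mathcal H\to L^2}.$$
For an orthonormal basis $(h_l)$ of $\mathcal H$, we have $\sum_l(Ah_l)(y)^2=\sup_{\|h\|_\alpha\le1}(Ah)(y)^2\lesssim1$. Since $\mathbb EW_n=WA$, a variance computation in Hilbert–Schmidt norm gives $\mathbb E\Lambda^2\lesssim\|W\|_{\rm HS}^2/n$.

By Proposition 4.6, $\|h\|\lesssim\|W_nh\|+(r^\alpha+\Lambda)\|h\|_\alpha$. So the map $(W_nh,(r^\alpha+\Lambda)h)\mapsto h$ is bounded from a subspace of $L^2\times\mathcal H$ to $L^2$. Extend it by continuity, and by zero on the orthogonal complement, as in Douglas's factorization lemma. We get operators $Q_1,Q_2$ of norm $O(1)$ with
$$h=Q_1W_nh+(r^\alpha+\Lambda)Q_2h.$$
The competitor $\beta_i=Q_1w_{X_i}/(np(X_i))$ now shows that
$$\mathbb E\,\mathcal L(\hat\beta)\lesssim r^{2\alpha}+r^{-\nu}/n\lesssim r^{2\alpha}.$$

**Step 5: Conclusion.** We have
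$$\tilde f-f_0=\Big(\sum_i\hat\beta_i(Ah_0)(X_i)-h_0\Big)+\sum_i\hat\beta_i\varepsilon_i+\sum_i\hat\beta_ie(X_i).$$
The weights are independent of $\varepsilon_1,\dots,\varepsilon_n$, and $\|h_0\|_\alpha\le2R$. By Cauchy–Schwarz,
$$\mathbb E\|\tilde f-f_0\|\lesssim\big(\mathbb E\mathcal L(\hat\beta)\big)^{1/2}\big(1+(n\mathbb E\|e\|^2)^{1/2}\big)\lesssim r^\alpha.\qquad∎$$

### A.6 Lower bounds

The Kullback–Leibler divergence between the laws under $f$ and $f'$ is $O(n\|u_f-u_{f'}\|^2)$. Below, $\kappa$ is a small constant. We use the testing bounds in Tsybakov (2009, Ch. 2).

**Step 1: Thin tubes.** Suppose $\mathcal F$ contains a ball of $1+\mathcal H$. Choose a smooth $f$ in its interior, and a point of $D$ where $\nabla u_f\ne0$. Near that point there is a smooth flow box $\Psi:[0,1]\times[0,1]^{d-1}\to D$ with $\partial_t\Psi=c\nabla u_f\circ\Psi$.

Fix nonzero $\chi\in C_c^\infty(0,1)$ and $\psi\in C_c^\infty((0,1)^{d-1})$, and let $1/r$ be an integer. For binary vectors $\omega$ indexed by $l\in\{0,\dots,1/r-1\}^{d-1}$, define $h_\omega$ by
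$$(h_\omega\circ\Psi)(t,y)\,|\det\nabla\Psi|=\kappa r^\alpha\chi(t)\sum_l\omega_l\,(\partial_1^2\psi)(y/r-l).$$
Then $\|h_\omega\|_\alpha\lesssim\kappa$, so $f+h_\omega\in\mathcal F$. Integrating by parts once in $t$ and twice in $y_1$ gives
$$\int h_\omega\nabla u_f\cdot\nabla\zeta=-\frac{\kappa r^{\alpha+2}}c\int\chi'(t)\sum_l\omega_l\,\psi(y/r-l)\,\partial_{y_1}^2(\zeta\circ\Psi)\,dt\,dy .$$
By (1), $\|u_{f+h_\omega}-u_f\|\lesssim\kappa r^{\alpha+2}$.

The Varshamov–Gilbert bound gives $\exp(cr^{1-d})$ of these perturbations at mutual distance $\gtrsim\kappa r^\alpha$. For $r\asymp n^{-1/(2\alpha+d+3)}$, the divergences are $O(\kappa^2r^{1-d})$. Fano's inequality yields $\mathcal M_n\gtrsim n^{-\alpha/(2\alpha+d+3)}$.

**Step 2: A bump at the stagnation point.** Suppose $\mathcal F$ contains a ball around $f_*$. Suppose also that each of $J$ solutions for $f_*$ satisfies $|\nabla u(x)|\lesssim|x-z|^k$, with $z\in\bar D$. Since $D$ is Lipschitz, there is a ball $B=B(z_r,cr)\subset D\cap B(z,r)$.

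Put $h=\kappa r^{\alpha-d/2}\psi((\cdot-z_r)/(cr))$, where $\psi$ is a unit vector in a fixed $(dJ+1)$-dimensional subspace of $C_c^\infty(B(0,1))$. Choose $\psi$ so that $\int h\nabla u=0$ for all $J$ solutions. Then $\|h\|_\alpha\lesssim\kappa$ and $\|h\|\asymp\kappa r^\alpha$.

In (1), we may subtract from $\nabla\zeta$ its mean over $B$. Poincaré's inequality then gives
$$\|u_{f_*+h}-u_{f_*}\|\lesssim\kappa r^{\alpha+k+1}.$$
This proves that the exponent in Proposition 4.1 is optimal. For $r=n^{-1/(2\alpha+2k+2)}$ the divergence is bounded, so the two-point bound gives $\mathcal M_n\gtrsim n^{-\alpha/(2\alpha+2k+2)}$. This step requires only $\alpha>d/2+1$. ∎

### A.7 Proof of Theorem 4.5

By Step 2 of A.6, it suffices to construct $f_*$. We insulate a ball and feed it through thin tubes whose currents cancel all low harmonics.

By linearity, assume that $1,\varphi_1,\dots,\varphi_J$ are linearly independent. After translating and rescaling, let $B_1\subset B_2\Subset D$ be the centered balls of radii $1$ and $2$. Put $\Sigma=B_2\setminus\bar B_1$. We treat the $J$ solutions as one $\mathbb R^J$-valued function $u$.

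**Step 1: Endpoints.** Let $V$ be harmonic on $\Omega\setminus\bar B_2$, equal to $(\varphi_j)$ on $\partial\Omega$, with zero normal derivative on $\partial B_2$. By unique continuation, no nontrivial combination of its components is constant on $\partial B_2$. So there are $J+1$ points $p\in\partial B_2$ whose values $V(p)$ form a nondegenerate simplex. Let $\bar V$ be its barycenter.

Let $H=(1,H_1,\dots,H_m)$ be a homogeneous basis of the harmonic polynomials of degree at most $k$. Choose $m+1$ points $q\in\partial B_1$ at which the vectors $H(q)$ form a basis.

Over all pairs $(p,q)$, the matrices $(V(p)-\bar V)H(q)^\top$ span $\mathbb R^{J\times(m+1)}$ and sum to zero. After a small perturbation they still span, and some combination with weights near one vanishes. List the pairs as $(p_i,q_i)$, and perturb them so that all endpoints are distinct.

**Step 2: Tubes.** Since $d\ge3$, there are disjoint smooth arcs in $\bar\Sigma$ from $q_i$ to $p_i$ that are radial near both ends. Near each arc, choose a smooth function $t$ that equals $|x|-1$ near the ends, and whose gradient on the arc is nonzero and tangent to it. To obtain $t$, extend an increasing parameter constantly on normal discs and glue it to $|x|-1$. The two have the same first-order jet on the radial pieces.

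For small $\delta$, the gradient lines of $t$ that start in the $\delta$-cap around $q_i$ form disjoint tubes, ending within $O(\delta)$ of $p_i$. Solve $\operatorname{div}(a_i\nabla t)=0$ along these lines, starting from a smooth probability density supported in the cap. This gives $a_i\ge0$ with unit flux, so
$$\int_\Sigma a_i\nabla t\cdot\nabla\zeta=\mu_i^{\rm out}(\zeta)-\mu_i^{\rm in}(\zeta).$$
Here $\mu_i^{\rm out}$ and $\mu_i^{\rm in}$ are probability measures with bounded densities on $\partial B_2$ and $\partial B_1$. The coarea formula gives $\int a_i\lesssim1$ and $\int_{\{t\ge1-\delta\}}a_i\lesssim\delta$, uniformly in $\delta$.

Let $\xi=(\xi_1,\dots,\xi_m)$ range over the closed unit ball of $\mathbb R^{J\times m}$. By Step 1, there are nonnegative affine functions $\theta_i(\xi)$, bounded uniformly in $\delta$, with
$$\sum_i\theta_i(V(p_i)-\bar V)=0,\qquad\sum_i\theta_i(V(p_i)-\bar V)\,\mu_i^{\rm in}(H_l)=\xi_l.\tag{15}$$
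Indeed, take a bounded right inverse of this linear system and add a large multiple of a positive null vector.

Put $a=\sum_i\theta_ia_i$. Define $f=\epsilon(a+\epsilon)$ on $\Sigma$, and $f=1$ elsewhere.

**Step 3: An approximate solution.** Let $v=\bar V$ on $B_1$ and $v=V$ outside $B_2$. On tube $i$, let
$$v=\bar V+t\,(V(p_i)-\bar V)+e,\qquad e=\Big(1-\frac{1-t}\delta\Big)_+\big(V(2x/|x|)-V(p_i)\big).$$
Extend $v$ to a Lipschitz function on $\Omega$, independently of $\epsilon$ and $\xi$. On the tubes, $\nabla e$ is bounded and supported in $\{t\ge1-\delta\}$, so $\int a|\nabla e|^2\lesssim\delta$.

For $\zeta\in H_0^1(\Omega)$, the Neumann condition on $V$ and Cauchy–Schwarz give
$$\begin{aligned}\int_\Omega f\nabla v\cdot\nabla\zeta={}&\epsilon\sum_i\theta_i(V(p_i)-\bar V)\big(\mu_i^{\rm out}(\zeta)-\mu_i^{\rm in}(\zeta)\big)\\&+O\big(\sqrt{\epsilon\delta}+C_\delta\epsilon\big)\Big(\int_\Sigma f|\nabla\zeta|^2\Big)^{1/2}.\end{aligned}\tag{16}$$
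By (15), we may subtract the mean of $\zeta$ over $B_1$ in the inner terms. The trace and Poincaré inequalities then bound the first line by $C_\delta\epsilon\|\nabla\zeta\|_{L^2(\Omega\setminus\Sigma)}$. Testing with the components of $u-v$ yields
$$\Big(\int f|\nabla(u-v)|^2\Big)^{1/2}\lesssim\sqrt{\epsilon\delta}+C_\delta\epsilon.\tag{17}$$

**Step 4: Cancelling the low harmonics.** Fix $\zeta_l\in C_c^\infty(B_2)$ equal to $H_l$ on $\bar B_1$. Then $\int_\Sigma f|\nabla\zeta_l|^2\lesssim\epsilon$. Insert (15)–(17) into $\int f\nabla u\cdot\nabla\zeta_l=0$ to obtain
$$T_l(\xi):=\epsilon^{-1}\int_{B_1}\nabla u\cdot\nabla H_l=\xi_l+O\big(\sqrt\delta+C_\delta\sqrt\epsilon\big).$$
Choose $\delta$, and then $\epsilon$, so that $|T(\xi)-\xi|\le1/2$ for all $\xi$.

Since $u$ is harmonic in $B_1$, orthogonality of spherical harmonics lets us replace $u$ in $T_l$ by its Taylor polynomial of degree $k$ at $0$. We take this as the definition of $T$ from now on.

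Now mollify $f$ at a small scale. The result is positive, lies in $1+C_c^\infty(D)$, and equals $1$ on the ball of radius $1/2$. As the scale tends to zero, the coefficients stay uniformly elliptic and converge boundedly almost everywhere. So the solutions converge in $H^1$. The convergence is uniform in $\xi$, because $f$ is affine in $\xi$ and $\xi$ ranges over a compact set. By harmonicity near $0$, the Taylor polynomials converge too.

For a small enough scale, $T$ is therefore continuous and satisfies $|T(\xi)-\xi|\le1$. Brouwer's theorem, applied to $\xi\mapsto\xi-T(\xi)$, gives a point with $T(\xi)=0$. For the corresponding conductivity $f_*$, the Taylor terms of degrees $1,\dots,k$ vanish at $0$ for all $J$ solutions. ∎
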